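# Nonconvex boundary control of semilinear elliptic equations – existence of optimal solutions on rough domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study elliptic control problems with the boundary condition $\partial_{\nu_A}w=b_1(w)g(u)+b_2(w)$, a compact control set, a control cost $\int_\Gamma h(u)$, and a state cost that is differentiable on $L_2(\Omega)$. In place of Cesari's convexity condition we assume only that $g$ maps the set of minimizers of $h$ onto an interval. If $b_1\equiv1$ and $b_2'<0$, then on a $C^1$ domain that is typical in the sense of Baire *all* these problems have optimal controls. The same holds on a typical $C^{1,\alpha}$ domain for $\alpha\le1/2$, and it fails on every $C^{1,\alpha}$ domain for $\alpha>1/2$. On uniform domains with Ahlfors regular boundary of dimension greater than $n-1$, such as the von Koch snowflake, existence extends to nonconstant $b_1$ under a nondegeneracy condition. This extension fails on every $C^1$ domain. The proofs rest on level set theorems for the conormal derivative.

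**Keywords:** boundary control, existence without convexity, rough boundaries, fractal boundaries, level sets

## 1. Introduction

When a control enters the state equation nonlinearly, minimizing sequences may oscillate, and an optimal control need not exist. For semilinear elliptic boundary control on $C^1$ domains, Eppler and Unger (1997) proved existence in two cases: the boundary condition is affine in the control and the control cost is convex, or there is no control cost. The second case was taken up for distributed controls by Casas and Tröltzsch (2020). If a nonlinearity and a control cost are both present, one usually imposes Cesari's convexity condition, see Li and Yong (1995). This condition can fail even for a quadratic control cost.

Without convexity, the standard approach is to solve a relaxed problem and to show by the minimum principle that its solution is an ordinary control. We refer to Lou (2003) for distributed elliptic controls. Such results need special relations between the data. For the optimization of Robin coefficients on $C^2$ domains, Mazari and Privat (2021) obtain existence for certain objectives from second order conditions. Other theorems give existence for generic data, for instance Zaslavski (2000) for ordinary differential equations.

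In this paper we show that for boundary control the geometry of the boundary can replace convexity, for all data at once. We consider the boundary condition $\partial_{\nu_A}w=b_1(w)g(u)+b_2(w)$ with observation inside the domain. We assume that $g$ maps the minimizers of the control cost $h$ onto an interval. This is automatic if the control set is an interval and $h$ is convex. There are three regimes.

- On every $C^{1,\alpha}$ domain with $\alpha>1/2$, Cesari's condition is necessary for solvability with all $L_2$ targets, already for a linear Robin condition (Theorem 7.1).
- On boundaries that satisfy an explicit roughness condition, every problem with $b_1\equiv1$ and $b_2'<0$ is solvable (Theorem 6.1). The condition holds for typical $C^1$ boundaries and for typical $C^{1,\alpha}$ boundaries with $\alpha\le1/2$. For a linear Robin condition, smooth coefficients and Hölder continuous targets, a typical $C^2$ boundary suffices.
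- On fractal boundaries nonconstant $b_1$ can be admitted under a nondegeneracy condition, which covers the control of a heat transfer coefficient (Theorem 6.2). This fails on every $C^1$ domain (Theorem 7.2).

The reason is the following. For $b_1\equiv1$, oscillations survive only where the adjoint state takes one of countably many nonzero values. On such a level set both its trace and its flux are prescribed. We prove that this forces a flatness which a rough boundary does not have. This gives a boundary counterpart of the classical fact that the derivatives of a Sobolev function vanish almost everywhere on its level sets.

It is well known from free boundary theory that overdetermined conditions on an *open* part of a boundary improve its regularity, see Kinderlehrer and Nirenberg (1977) and Alt and Caffarelli (1981). Here the set is only measurable and the solution has no sign. Our linearization is in the spirit of De Silva (2011), and the choice of scales follows the idea of Simon (1997). The fractal case is related to the dimension drop of harmonic measure (Azzam, 2020), which we do not use. Its last step is a removability argument of Radó type, compare Král (1983). We are not aware of an earlier use of boundary roughness to prove existence of optimal controls.

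## 2. Preliminaries

The control problem is

$$\Phi(u)=G(w)+\int_\Gamma h(u)\,d\sigma=\min! \tag{1}$$

subject to

$$Aw=f\ \text{ in }\Omega,\qquad \partial_{\nu_A}w=b_1(w)g(u)+b_2(w)\ \text{ on }\Gamma, \tag{2}$$

$$u:\Gamma\to U\ \text{ measurable}. \tag{3}$$

The following assumptions are in force throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded uniform domain, that is, it satisfies the interior corkscrew and Harnack chain conditions. Its boundary $\Gamma$ carries a measure $\sigma$ with $C^{-1}r^d\le\sigma(B_r(x))\le Cr^d$ for $x\in\Gamma$ and $r\le1$, where $n-1\le d<n$. Bounded $C^1$ domains are included. For them $d=n-1$, and $\sigma$ is always the surface measure.

**(A2)** $U\subset\mathbb R^l$ is nonempty and compact, and $g,h:U\to\mathbb R$ are continuous. We put $I=[\min g,\max g]$.

**(A3)** $G:L_2(\Omega)\to\mathbb R$ is Fréchet differentiable, with gradient $G'(w)\in L_2(\Omega)$.

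**(A4)** $Aw=-\operatorname{div}(\mathsf a\nabla w)+a_0w$. The matrix $\mathsf a$ is symmetric, Lipschitz continuous and uniformly positive definite, and $a_0\in L_\infty(\Omega)$ has a positive lower bound. The associated bilinear form on $H^1(\Omega)$ is $a(\cdot,\cdot)$.

**(A5)** $b_1,b_2\in C^2(\mathbb R)$ have bounded first and second derivatives. The function $b(w,v)=b_1(w)v+b_2(w)$ satisfies $b_w\le0$ on $\mathbb R\times I$.

**(A6)** $f\in L_n(\Omega)$.

The main example for (A3) is the tracking functional

$$G(w)=\tfrac12\int_{\Omega_0}(w-w_d)^2\,dx,\qquad \Omega_0\subset\Omega. \tag{4}$$

For $c\in\mathbb R$ we set

$$\mu(c)=\min_U(h+cg),\qquad M_c=\{g(u)\mid u\in U,\ h(u)+cg(u)=\mu(c)\}.$$

We call $c$ *critical* if the compact set $M_c$ is not an interval (a point counts as an interval). The elements of $M_c$ are supergradients of the concave function $\mu$, so there are at most countably many critical numbers. Cesari's condition, the convexity of $\{(g(u),t)\mid u\in U,\ t\ge h(u)\}$, says that there are none. Our existence theorems require only that *zero is not critical*. This holds if $U$ and $h$ are convex, and also if $h$ has a single minimizer.

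We recall three facts about the domains in (A1). First, smooth functions are dense in $H^1(\Omega)$, and the trace operator into $L_2(\Gamma)$ is compact (David et al., 2024, Theorem 2.1).

Second, for $x\in\Gamma$, small $r$ and $y\in H^1(\Omega)$ there is a number $y_{x,r}$ with

$$r^{-n}\!\!\int_{\Omega\cap B_r(x)}\!\!|y-y_{x,r}|^2+r^{-d}\!\!\int_{\Gamma\cap B_r(x)}\!\!|y-y_{x,r}|^2d\sigma\le Cr^{2-n}\!\!\int_{\Omega\cap B_{Kr}(x)}\!\!|\nabla y|^2, \tag{5}$$

where $C$ and $K$ depend only on the domain. Indeed, for smooth $y$ the usual chain argument bounds $|y(\xi)-y_{x,r}|$ by $C\int_{\Omega\cap B_{Kr}(x)}|\nabla y(\zeta)|\,|\xi-\zeta|^{1-n}d\zeta$. The square of this is at most $Cr^{1/2}\int|\nabla y|^2|\xi-\zeta|^{3/2-n}d\zeta$, and integration in $\xi$ gives (5).

Third, every $F\in L_1(\Omega)$ satisfies

$$\int_{\Omega\cap B_r(x)}|F|=o(r^d)\quad\text{for }\sigma\text{-a.e. }x\in\Gamma, \tag{6}$$

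see Evans and Gariepy (1992), Section 2.4.3.

Finally, we say that $q\in H^1(\Omega)$ has *source* $F\in L_2(\Omega)$ and *flux* $\psi\in L_2(\Gamma)$ if

$$\int_\Omega\mathsf a\nabla q\cdot\nabla y=\int_\Omega Fy+\int_\Gamma\psi y\,d\sigma\quad\text{for all }y\in H^1(\Omega). \tag{7}$$

## 3. The state equation and the relaxed problem

Let $\mathcal V$ be the set of measurable functions $v:\Gamma\to I$. For $v\in\mathcal V$ consider

$$a(w,y)=\int_\Omega fy+\int_\Gamma b(w,v)y\,d\sigma\quad\text{for all }y\in H^1(\Omega). \tag{8}$$

The corresponding operator is Lipschitz continuous and strongly monotone. Hence (8) has a unique solution $w=S(v)$, and $S(\mathcal V)$ is bounded in $H^1(\Omega)$. The state of a control $u$ is $S(g(u))$.

**LEMMA 3.1** *If $v_k\to v$ weakly\* in $\mathcal V$, then $S(v_k)\to S(v)$ in $H^1(\Omega)$.*

**Proof:** Put $w_k=S(v_k)$ and $w=S(v)$. Since $b_w\le0$,

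$$a(w_k-w,w_k-w)\le\int_\Gamma b_1(w)(v_k-v)(w_k-w)\,d\sigma. \tag{9}$$

The right-hand side tends to zero because the trace operator is compact. □

Let $\hat h:I\to\mathbb R$ describe the lower boundary of the convex hull of $\{(g(u),h(u))\mid u\in U\}$. It is convex and continuous, and $\hat h(g(u))\le h(u)$. The relaxed functional

$$\hat\Phi(v)=G(S(v))+\int_\Gamma\hat h(v)\,d\sigma$$

attains its minimum on $\mathcal V$, by Lemma 3.1 and weak lower semicontinuity. Clearly $\min\hat\Phi\le\inf\Phi$.

Let $\bar v$ be any minimizer and $\bar w=S(\bar v)$. Define the adjoint state $p\in H^1(\Omega)$ and the switching function $\lambda$ by

$$a(p,y)-\int_\Gamma b_w(\bar w,\bar v)\,py\,d\sigma=\int_\Omega G'(\bar w)y\quad\text{for all }y\in H^1(\Omega),\qquad\lambda=p\,b_1(\bar w). \tag{10}$$

**LEMMA 3.2** *For almost every $x\in\Gamma$, the value $\bar v(x)$ minimizes $\hat h(v)+\lambda(x)v$ on $I$. Let*

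$$\Sigma=\{x\in\Gamma\mid\bar v(x)\notin M_{\lambda(x)}\}.$$

*Almost everywhere on $\Sigma$, the number $\lambda(x)$ is critical and $\bar v(x)\in\operatorname{int}I$. If $\sigma(\Sigma)=0$, then problem (1)–(3) is solvable.*

**Proof:** Take $v\in\mathcal V$ and put $v_t=\bar v+t(v-\bar v)$ and $z_t=(S(v_t)-\bar w)/t$ for $0<t\le1$. By (9), $z_t$ is bounded in $H^1(\Omega)$. It satisfies

$$a(z_t,y)-\int_\Gamma e_tz_ty\,d\sigma=\int_\Gamma b_1(\bar w)(v-\bar v)y\,d\sigma,\qquad e_t=\int_0^1b_w(\bar w+\tau tz_t,v_t)\,d\tau.$$

As $t\to0$, the functions $e_t$ converge to $b_w(\bar w,\bar v)$ boundedly and in measure. Choosing $y=p$ here and $y=z_t$ in (10), we find $\int_\Omega G'(\bar w)z_t\to\int_\Gamma\lambda(v-\bar v)\,d\sigma$. The optimality of $\bar v$ and the convexity of $\hat h$ now give

$$\int_\Gamma\big[\lambda(v-\bar v)+\hat h(v)-\hat h(\bar v)\big]d\sigma\ge0\quad\text{for all }v\in\mathcal V.$$

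This implies the first assertion.

It follows that $(\bar v(x),\hat h(\bar v(x)))$ is a convex combination of points $(g(u),h(u))$ with $h(u)+\lambda(x)g(u)=\mu(\lambda(x))$. In particular $\bar v(x)\in\operatorname{conv}M_{\lambda(x)}$, which gives the second assertion.

Almost everywhere outside $\Sigma$, the point $(\bar v(x),\hat h(\bar v(x)))$ itself belongs to $(g,h)(U)$. If $\sigma(\Sigma)=0$, Filippov's selection lemma yields a measurable $u$ with $g(u)=\bar v$ and $h(u)=\hat h(\bar v)$. Then $\Phi(u)=\min\hat\Phi\le\inf\Phi$. □

It remains to study level sets on $\Gamma$.

## 4. Level sets on rough differentiable boundaries

In this section $\gamma>0$ is not an integer, and $m$ is the integer with $m-1<\gamma<m$. The most important case is $\gamma=1/2$, $m=1$. Balls in $\mathbb R^{n-1}$ are denoted by $B'$.

Let $\varphi\in C^m(\overline{B_2'})$ and $|\xi|\le1$, and let $T_\xi$ be the Taylor polynomial of $\varphi$ of degree $m$ at $\xi$. For $0<r\le1$ we put

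$$\delta(\xi,r)=\frac1r\inf_{\deg Q\le m}\ \sup_{B_r'(\xi)}|\varphi-Q|,$$

$$\omega(\xi,r)=r^\gamma+\sup_{r\le\rho\le1}\Big(\frac r\rho\Big)^\gamma\sup_{B'_\rho(\xi)}|\nabla(\varphi-T_\xi)|,$$

where $Q$ runs over polynomials. Note that $\omega(\xi,r)\to0$ as $r\to0$, and that

$$\omega(\xi,Rr)\le R^\gamma\omega(\xi,r)\quad\text{for }1\le R\le1/r. \tag{11}$$

**DEFINITION 4.1** *The function $\varphi$ is $\gamma$-rough at $\xi$ if $\limsup_{r\to0}\delta(\xi,r)/\omega(\xi,r)>0$. The boundary $\Gamma$ is $\gamma$-rough if there are finitely many $C^\infty$ coordinate systems with the following properties. In each of them $\Omega$ is locally given by $x_n>\varphi(x')$, $|x'|<2$, where $\varphi\in C^m(\overline{B_2'})$ is $\gamma$-rough at almost every point of $B_1'$. The parts $|x'|<1$ of the graphs cover $\Gamma$.*

Such boundaries are abundant. Let $\Gamma_0$ bound a smooth bounded domain and have outer normal $\nu_0$. Let $\tau>0$ be smaller than the width of a tubular neighbourhood of $\Gamma_0$. For $0\le\alpha<1$, every $\eta$ in

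$$X^{m,\alpha}=\{\eta\in C^{m,\alpha}(\Gamma_0)\mid\max|\eta|<\tau\},\qquad C^{m,0}=C^m,$$

defines a domain with boundary $\{x-\eta(x)\nu_0(x)\mid x\in\Gamma_0\}$. A property holds for a *typical* $C^{m,\alpha}$ domain if, for every $\Gamma_0$, it holds on a residual subset of $X^{m,\alpha}$.

**LEMMA 4.1** *The boundary of a typical $C^{m,\alpha}$ domain is $\gamma$-rough for all $\gamma\in(m-1,m)$ with $\gamma\ge m-1+\alpha$.*

**Proof:** We use finitely many systems of normal coordinates around $\Gamma_0$, in which $\varphi$ is the local expression of $\eta$. It suffices to treat one of them. Perturbations of $\varphi$ are transferred to $\Gamma_0$ by a cut-off function equal to one on $B_2'$.

For $\Lambda>0$ put $t=\pi/\Lambda$ and $r=(m+2)t$. Given $\xi$, choose $z$ with $|z-\xi|\le t$ and $z_1\in t\mathbb Z$. Let $\Delta$ denote the forward difference of order $m+1$ with step $te_1$, taken at $z$. It annihilates polynomials of degree $m$, and

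$$r\,\delta(\xi,r)\ge2^{-m-1}|\Delta\varphi|,\qquad|\Delta\cos(\Lambda x_1)|=2^{m+1}. \tag{12}$$

*The case $\alpha=0$.* Fix $\gamma$. Let $\varphi=\varphi_0+\varepsilon\Lambda^{-m}\cos(\Lambda x_1)$ with smooth $\varphi_0$. The perturbation has $C^m$ norm $O(\varepsilon)$. By (12) and Taylor's formula,

$$\delta(\xi,r)\ge c_1\varepsilon r^{m-1}-C_0r^m,\qquad\omega(\xi,r)\le C_1\varepsilon r^{m-1}+C_0r^\gamma.$$

Here $c_1,C_1$ depend only on $m$ and $n$, and $C_0$ depends on $\varphi_0$. For large $\Lambda$ we obtain $\inf_\xi\delta/\omega>c_1/(2C_1)$.

Hence the set of $\eta$ for which this strict inequality holds at some radius $r<1/j$ is dense. It is also open, since for fixed $r$ both $\delta$ and $\omega$ depend continuously on $\varphi\in C^m$, uniformly in $\xi$. Intersect these sets over $j$ and over a sequence $\gamma\downarrow m-1$. Since $\omega$ decreases when $\gamma$ increases, the claim follows.

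*The case $\alpha>0$.* Put $\theta=m+\alpha$. For $\gamma\ge\theta-1$ we have $\omega\le Cr^{\theta-1}$. So $\varphi$ is $\gamma$-rough wherever

$$L(\varphi,\xi)=\limsup_{r\to0}r^{1-\theta}\delta(\xi,r)$$

is positive. For each $\xi$ this is a seminorm in $\varphi$, bounded by $C\|\varphi\|_{C^{m,\alpha}}$. Therefore the set $\mathcal O_j$ of those $\eta$ for which $\{\xi\mid L(\varphi,\xi)=0\}$ has measure less than $1/j$ is open.

For a large even integer $N$ consider the Weierstrass function

$$W(x')=\sum_{i\ge1}N^{-i\theta}\cos(N^ix_1),$$

which belongs to $C^{m,\alpha}$. Apply (12) with $\Lambda=N^k$. The terms with $i>k$ have period $t$ and do not contribute to $\Delta W$. The terms with $i<k$ contribute at most $\pi^{m+1}N^{-k\theta}\sum_{i\ge1}N^{-i(1-\alpha)}\le N^{-k\theta}$. Thus $L(W,\xi)>0$ for every $\xi$.

By the seminorm property, the sets $\{\xi\mid L(\varphi+\varepsilon W,\xi)=0\}$ are disjoint for different $\varepsilon$. All but countably many of them are therefore null sets. Hence each $\mathcal O_j$ is dense, and $\bigcap_j\mathcal O_j$ is the required residual set. □

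**Remark 1:** The proof also gives explicit examples. For $0<\alpha\le1/2$, large even $N$ and small $\varepsilon\ne0$, the plane curve with polar equation $\varrho=1+\varepsilon\sum_iN^{-i(1+\alpha)}\cos(N^i\vartheta)$ is $\frac12$-rough.

We write $\|\cdot\|_r$ and $|\cdot|_r$ for the root mean squares over the half ball $B_r^+=B_r\cap\{z_n>0\}$ and over $B_r'$, respectively. Vectors in $\mathbb R^{n-1}$ are identified with horizontal vectors in $\mathbb R^n$.

**LEMMA 4.2** *Let $\mathsf a^0$ be a constant symmetric positive definite matrix and $\mathbf t\in\mathbb R^{n-1}$. Let $V$ belong to $H^1(B_R^+)$ for all $R$, have a locally Lipschitz trace, and satisfy $\|\nabla V\|_R\le CR^\gamma$ for $R\ge1$. Suppose that*

$$\int_{z_n>0}\mathsf a^0\nabla V\cdot\nabla y=\int_{z_n=0}(\mathbf t\cdot\nabla V)\,y\quad\text{for all }y\in C_0^\infty(\mathbb R^n).$$

*Then $V$ is a polynomial of degree at most $m$. If its trace vanishes, then $V=0$.*

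**Proof:** It suffices to prove the first claim for the mollifications of $V$ in $z'$. So we may assume that $V$ is smooth up to the boundary. Then $\ell\cdot\nabla V=0$ on $\{z_n=0\}$, where $\ell=\mathsf a^0e_n+\mathbf t$ and $\ell_n>0$.

After a linear change of variables and an odd reflection, $\ell\cdot\nabla V$ becomes an entire harmonic function of growth $R^\gamma$. It is therefore a polynomial of degree at most $m-1$. Consequently every derivative of $V$ of order $m+1$ is constant along the rays $z+t\ell$, $t>0$. By interior estimates it is $O(t^{\gamma-m})$ on these rays, so it is zero.

If the trace vanishes, the boundary condition gives $\partial_nV=0$ on $\{z_n=0\}$. The equation then shows that all derivatives of $V$ vanish there. □

**THEOREM 4.1** *Let $\Gamma$ be $\gamma$-rough, and let $q$ have source $F$ and flux $\psi$. Assume one of the following:*

*(a) $\gamma=1-1/s$ with $2\le s<\infty$, $F\in L_s(\Omega)$, and $\psi\in W_s^{1-1/s}(\Gamma)$;*

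*(b) $\gamma>1$, $\mathsf a$ is smooth, and for some $\gamma'\in(\gamma,m)$ we have $\psi\in C^{\gamma'}(\Gamma)$ and $F\in C^{\gamma'-1}$ near $\Gamma$, up to the boundary.*

*Then, for every $c\in\mathbb R$, $\psi=0$ almost everywhere on $\{x\in\Gamma\mid q(x)=c\}$.*

**Proof:** We may take $c=0$. Suppose that the claim fails.

*Step 1: choice of a point.* In one of the coordinate systems let $E$ be the set of $x'$ with $q(x',\varphi(x'))=0$. We can choose the system and a density point $\xi$ of $E$ at which $\varphi$ is $\gamma$-rough and $\psi(\xi)\ne0$. In case (a) we require also that (6) holds there for $|F|^s$, and that

$$\int|\psi(x')-\psi(\xi)|^s\,|x'-\xi|^{-(n-1)-s\gamma}\,dx'<\infty.$$

Both conditions hold almost everywhere.

Translate $\xi$ to the origin and replace $x_n$ by $x_n-T_\xi(x')$. This smooth change of coordinates affects neither $\delta(r)=\delta(\xi,r)$ nor $\omega(r)=\omega(\xi,r)$. Afterwards

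$$|\nabla\varphi|\le\omega(r),\qquad|\varphi|\le r\,\omega(r)\qquad\text{on }B_r'.$$

We keep the letters $\mathsf a$ and $F$ for the transformed matrix and source, and put $\mathsf a^0=\mathsf a(0)$. The surface element is $J^\varphi dx'$ with $J^\varphi=J(x',\varphi,\nabla\varphi)$, where $J(x,\zeta)$ is smooth and positive.

Now flatten the boundary by $z=(x',x_n-\varphi(x'))$. For $y$ supported near the origin, (7) becomes

$$\int_{z_n>0}\mathsf a^\varphi\nabla q\cdot\nabla y=\int_{z_n>0}Fy+\int_{z_n=0}\psi J^\varphi y,$$

$$\mathsf a^\varphi X\cdot Y=\mathsf a(z',z_n+\varphi)\,(X-X_n\nabla\varphi)\cdot(Y-Y_n\nabla\varphi).$$

There are polynomials $F_0$ and $\psi_0$, with $\psi_0(0)\ne0$, such that

$$r\|F-F_0\|_r+|\psi-\psi_0|_r=o(r^\gamma). \tag{13}$$

In case (a) take $F_0=0$ and $\psi_0=\psi(\xi)$. In case (b) take Taylor polynomials.

*Step 2: linearization.* Let $\mathsf a_T$ and $J_T$ be the Taylor polynomials of degree $m-1$ at the origin of $\mathsf a$ and of $J(z',0,0)$. By the Cauchy–Kovalevskaya theorem there is an analytic function $P$ near the origin with

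$$-\operatorname{div}(\mathsf a_T\nabla P)=F_0,\qquad P=0\ \text{ and }\ -e_n\cdot\mathsf a_T\nabla P=\psi_0J_T\ \text{ on }\{z_n=0\}.$$

We have $\nabla P=\kappa e_n+O(|z|)$ with $\kappa\ne0$. In case (a), simply $P=\kappa z_n$.

On $B_r^+$,

$$(\mathsf a_T-\mathsf a^\varphi)\nabla P\cdot Y=\kappa\,\mathsf a^0\nabla\varphi\cdot Y+\kappa(\mathsf a^0e_n\cdot\nabla\varphi)Y_n+O\big(r^m+r\omega(r)+\omega(r)^2\big)|Y|.$$

Since $r^\gamma\le\omega(r)$, the error is $o(\omega(r))|Y|$. Similarly, by (13),

$$\big|\psi J^\varphi-\psi_0J_T-\psi_0(0)J_\zeta(0)\cdot\nabla\varphi\big|_r=o(\omega(r)).$$

Put $Z=q-P$ and subtract the equations for $q$ and $P$. Since $\varphi$ does not depend on $z_n$, the term $\kappa(\mathsf a^0e_n\cdot\nabla\varphi)\partial_ny$ integrates to a boundary term. With a constant vector $\mathbf t\in\mathbb R^{n-1}$ we obtain

$$\int_{z_n>0}\mathsf a^\varphi\nabla Z\cdot\nabla y=\int_{z_n>0}\big[(\kappa\,\mathsf a^0\nabla\varphi+R_1)\cdot\nabla y+R_0y\big]+\int_{z_n=0}(\mathbf t\cdot\nabla\varphi+R_2)\,y, \tag{14}$$

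where $r\|R_0\|_r+\|R_1\|_r+|R_2|_r=o(\omega(r))$. Moreover, $Z=0$ on $E$.

Test (14) with $\chi^2Z$, where $\chi$ is a cut-off function, and use the trace inequality. For $r\le r_0$, with some small $r_0$, this gives

$$\|\nabla Z\|_r\le C\big(r^{-1}\|Z\|_{2r}+\omega(2r)\big). \tag{15}$$

*Step 3: passage to the limit.* Suppose that $r_k\to0$, $\varepsilon_k\ge\omega(r_k)$, and

$$\|Z\|_{Rr_k}\le Cr_k\varepsilon_kR^{1+\gamma}\quad\text{for }1\le R\le r_0/r_k. \tag{16}$$

Define

$$Z_k(z)=\frac{Z(r_kz)}{r_k\varepsilon_k},\qquad\varphi_k(z')=\frac{\varphi(r_kz')}{r_k\varepsilon_k}.$$

For fixed $R\ge1$ and large $k$, (11) and (15) give $|\nabla\varphi_k|\le R^\gamma\omega(r_k)/\varepsilon_k$ on $B_R'$ and $\|\nabla Z_k\|_R\le CR^\gamma$. We pass to a subsequence such that $\varphi_k\to\varphi_\infty$ locally uniformly, with weak\* convergence of the gradients. We may also assume that $Z_k\to Z_\infty$ weakly in $H^1(B_R^+)$, and strongly in $L_2(B_R^+)$ and $L_2(B_R')$, for every $R$.

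The origin is a density point of $E$, so $Z_\infty$ has zero trace. Hence $V=Z_\infty-\kappa\varphi_\infty$ has the trace $-\kappa\varphi_\infty$. In the rescaled equation (14) the remainders tend to zero by (11), and we get

$$\int_{z_n>0}\mathsf a^0\nabla V\cdot\nabla y=\int_{z_n=0}(\mathbf t\cdot\nabla\varphi_\infty)\,y=-\frac1\kappa\int_{z_n=0}(\mathbf t\cdot\nabla V)\,y.$$

By Lemma 4.2, $\varphi_\infty$ is a polynomial of degree at most $m$, and $Z_\infty=0$ if $\varphi_\infty=0$.

*Step 4: the function $N(r)=\|Z\|_r/(r\omega(r))$ is bounded on $(0,r_0]$.* Otherwise there are $r_k\to0$ with $N(r_k)\to\infty$ and $N\le2N(r_k)$ on $[r_k,r_0]$. Put $\varepsilon_k=N(r_k)\omega(r_k)$. Then (16) follows from (11). Since $\omega(r_k)/\varepsilon_k\to0$, Step 3 gives $\varphi_\infty=0$ and hence $Z_\infty=0$. This contradicts $\|Z_k\|_1=1$.

*Step 5: conclusion.* By roughness there are $r_k\to0$ such that $\delta(r_k)/\omega(r_k)$ stays away from zero. Put $\varepsilon_k=\omega(r_k)$. Step 4 and (11) give (16). Since $\varphi_\infty$ is a polynomial of degree at most $m$,

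$$\frac{\delta(r_k)}{\omega(r_k)}\le\sup_{B_1'}|\varphi_k-\varphi_\infty|\to0$$

along a subsequence. This is a contradiction. □

## 5. Level sets on fractal boundaries

For $d>n-1$ the flux needs no regularity, and nonlinear relations between several functions can be treated.

**THEOREM 5.1** *Let $d>n-1$. Let $q^1,q^2$ have sources in $L_2(\Omega)$ and fluxes $\psi^1,\psi^2\in L_2(\Gamma)$, and put $\mathbf q=(q^1,q^2)$. Then, for all $\Theta\in C^2(\mathbb R^2)$ and $c\in\mathbb R$,*

$$\partial_1\Theta(\mathbf q)\,\psi^1+\partial_2\Theta(\mathbf q)\,\psi^2=0\quad\text{a.e. on }E=\{x\in\Gamma\mid\Theta(\mathbf q(x))=c\}.$$

**Proof:** Put $\gamma=d-n+1\in(0,1)$.

*Step 1: choice of a point.* Apply (6) to $|\nabla\mathbf q|^2$, use (5), and sum the differences of the constants in (5) over dyadic radii. For almost every $x\in\Gamma$ this gives

$$r^{-d}\int_{\Gamma\cap B_r(x)}|\mathbf q-\mathbf q(x)|^2d\sigma=o(r^{1+\gamma}). \tag{17}$$

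Almost every point of $E$ satisfies (17), is a density point of $E$, is an $L_2$-Lebesgue point of both fluxes, and satisfies (6) for the squares of both sources. Fix such a point and take it as the origin.

The function $q=\nabla\Theta(\mathbf q(0))\cdot(\mathbf q-\mathbf q(0))$ has a source $F$ and a flux $\psi$, and we must show that $\psi(0)=0$. At points of $E$ with $|\mathbf q-\mathbf q(0)|\le1$, Taylor's formula gives $|q|\le C|\mathbf q-\mathbf q(0)|^2$. By (17) and Chebyshev's inequality,

$$\sigma\{x\in B_r\mid|q(x)|>\varepsilon r^{1+\gamma}\}=o(r^d)\quad\text{for every }\varepsilon>0. \tag{18}$$

In this proof we write $\|y\|_r^2=r^{-n}\int_{\Omega\cap B_r}y^2$. Then $r\|F\|_r=o(r^{(1+\gamma)/2})=o(r^\gamma)$. Test (7) with $\chi^2q$ for a cut-off function $\chi$, and estimate the boundary term by applying (5) to $\chi q$. For $r\le r_0$ this yields

$$\|\nabla q\|_r\le C\big(r^{-1}\|q\|_{2r}+r^\gamma\big). \tag{19}$$

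*Step 2: rescaling.* Let $N(r)=r^{-1-\gamma}\|q\|_r$. If $N$ is bounded on $(0,r_0]$, take any sequence $r_k\to0$ and $N_k=1$. Otherwise choose $r_k\to0$ with $N_k=N(r_k)\to\infty$ and $N\le2N_k$ on $[r_k,r_0]$. Put

$$\Omega_k=\Omega/r_k,\quad\Gamma_k=\Gamma/r_k,\quad\sigma_k=r_k^{-d}\sigma(r_k\,\cdot),\quad q_k(z)=\frac{q(r_kz)}{N_kr_k^{1+\gamma}}.$$

By (19), $q_k$ is bounded in $H^1(\Omega_k\cap B_R)$ for every $R$. Along a subsequence, $\sigma_k$ converges weakly to a measure $\sigma_\infty$ with the same type of bounds as in (A1). The sets $\Gamma_k$ then converge locally in the Hausdorff distance to $\Gamma_\infty=\operatorname{supp}\sigma_\infty\ni0$.

Let $\rho_k=\operatorname{dist}(\cdot,\Gamma_k)$. We claim that for $0<\tau<1$

$$\limsup_{k\to\infty}\int_{\Omega_k\cap B_R\cap\{\rho_k<\tau\}}q_k^2\le C_R\tau^2. \tag{20}$$

Cover the strip by balls $B_{2\tau}(x_j)$ with $\tau$-separated centres $x_j\in\Gamma_k$. By (18), for large $k$ we have $|q_k|\le\varepsilon$ on at least half of each set $\Gamma_k\cap B_{2\tau}(x_j)$. The boundary term in (5) therefore controls the constant appearing there, and

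$$\int_{\Omega_k\cap B_{2\tau}(x_j)}q_k^2\le C\varepsilon^2\tau^n+C\tau^2\int_{\Omega_k\cap B_{2K\tau}(x_j)}|\nabla q_k|^2.$$

Summing over $j$ and letting $\varepsilon\to0$ proves (20).

*Step 3: the limit equation.* Extend $q_k$ and $\nabla q_k$ by zero outside $\Omega_k$. Choose $\tau_k\to0$ so slowly that, for every $R$, the integral in (20) with $\tau=\tau_k$ is $O(\tau_k^2)$. Then

$$\tilde q_k=\min\{1,(2\rho_k/\tau_k-1)^+\}\,q_k$$

is bounded in $H^1(B_R)$ for every $R$. Let $Q$ be the weak limit of a subsequence.

The functions $\tilde q_k$ and $q_k$ differ only in a strip whose volume in $B_R$ is $O(\tau_k^{n-d})$. Together with (20) this shows that $q_k\to Q$ in $L_2(B_R)$ and $\nabla q_k-\nabla\tilde q_k\to0$ in $L_1(B_R)$. Passing to the limit in the rescaled equation (7), we obtain

$$-\operatorname{div}(\mathsf a(0)\nabla Q)=\kappa\sigma_\infty\ \text{ in }\mathbb R^n,\qquad\kappa=\lim_k\psi(0)/N_k. \tag{21}$$

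Since $\sigma_\infty(B_r(z))\le Cr^d$ with $d>n-1$, the local Newtonian potentials of $\sigma_\infty$ are continuously differentiable. Hence $Q\in C^1(\mathbb R^n)$.

Near any point of $\Gamma_\infty$, the $\tau$-neighbourhood of $\Gamma_\infty$ has volume at least a constant times $\tau^{n-d}$. By (20), the integral of $Q^2$ over it is $O(\tau^2)$. Thus $Q=0$ on $\Gamma_\infty$. No nonempty relatively open part of $\Gamma_\infty$ lies in a $C^1$ hypersurface, because $d>n-1$. By the implicit function theorem, $\nabla Q=0$ on $\Gamma_\infty$ as well.

*Step 4: conclusion.* Each derivative $Y=\partial_iQ$ is continuous, vanishes on $\Gamma_\infty$, and solves the homogeneous equation elsewhere. The function $Y_\varepsilon=\operatorname{sign}(Y)(|Y|-\varepsilon)^+$ vanishes near $\Gamma_\infty$. Testing with $\chi^2Y_\varepsilon$ therefore gives

$$\int\chi^2|\nabla Y_\varepsilon|^2\le C\int|\nabla\chi|^2Y^2.$$

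Letting $\varepsilon\to0$, we find $Q\in H^2_{\rm loc}(\mathbb R^n)$. But $\sigma_\infty$ is nonzero and singular with respect to Lebesgue measure, so (21) forces $\kappa=0$.

Now $Q$ is analytic. Repeating the hypersurface argument shows that all its derivatives vanish on $\Gamma_\infty$, so $Q=0$. If $N$ were unbounded, this would contradict $\|q_k\|_{L_2(B_1)}=1$. Hence $N_k=1$ and $\psi(0)=\kappa=0$. □

## 6. Existence of optimal solutions

We begin with differentiable boundaries.

**THEOREM 6.1** *Let (A1)–(A6) hold with $b_1\equiv1$ and $b_2'<0$. Suppose that zero is not critical and that $\Gamma$ is $\gamma$-rough. Then problem (1)–(3) is solvable in each of the following cases:*

*(a) $\gamma=1-1/s$ with $2\le s<\infty$, and $G'(w)\in L_s(\Omega)$ for all $w\in S(\mathcal V)$;*

*(b) $\gamma>1$, $b_2$ is affine, the coefficients of $A$ are smooth, and there is $\gamma'>\gamma$ such that, for all $w\in S(\mathcal V)$, $G'(w)$ is of class $C^{\gamma'-1}$ near $\Gamma$, up to the boundary.*

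*In particular, for $\gamma=1/2$ nothing beyond (A3) is required of $G$.*

**Proof:** Take $\bar v,\bar w,p$ from Section 3. Here $\lambda=p$, and $p$ has the source $F=G'(\bar w)-a_0p$ and the flux $\psi=b_2'(\bar w)p$. We check the hypotheses of Theorem 4.1.

On a $C^1$ domain, a solution of the conormal problem with continuous leading coefficients belongs to $W^1_t(\Omega)$, $2\le t<\infty$, whenever its right-hand side is a continuous functional on $W^1_{t'}(\Omega)$; see Byun and Wang (2005). A flux in $L_t(\Gamma)$ defines such a functional for the exponent $nt/(n-1)$, and $f\in L_n(\Omega)$ does so for every exponent. Iteration gives $S(\mathcal V)\subset W^1_t(\Omega)$ for all $t<\infty$.

In case (a), the same iteration gives $p\in W_s^1(\Omega)$. Hence $F\in L_s(\Omega)$ and $b_2'(\bar w)p\in W^1_s(\Omega)$, so $\psi\in W_s^{1-1/s}(\Gamma)$.

In case (b), we may assume $\gamma'<m$. The function $p$ solves a linear Robin problem with smooth coefficients on a $C^m$ domain. Schauder theory (Agmon, Douglis and Nirenberg, 1959) gives $p\in C^{\gamma'}$ near $\Gamma$, up to the boundary.

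In both cases Theorem 4.1 shows that $c\,b_2'(\bar w)=0$ almost everywhere on $\{p=c\}$. So this set is null for every $c\ne0$. The critical numbers are nonzero and countable, and Lemma 3.2 completes the proof. □

The proof shows that the states are Hölder continuous with every exponent less than one. Lemma 4.1 therefore has the following consequence. The exceptional set of domains in it does not depend on the data.

**COROLLARY 6.1** *Consider all problems (1)–(3) that satisfy (A2)–(A6) with $b_1\equiv1$ and $b_2'<0$, and for which zero is not critical.*

*(i) On a typical $C^1$ domain, and on a typical $C^{1,\alpha}$ domain with $\alpha\le1/2$, all of them are solvable.*

*(ii) Let $2\le s<\infty$ and $\alpha\le1-1/s$. On a typical $C^{1,\alpha}$ domain, all those with the cost (4) and $w_d\in L_s(\Omega)$ are solvable.*

*(iii) Restrict further to affine $b_2$, smooth coefficients and the cost (4). On a typical $C^2$ domain, all those with $\Omega_0=\Omega$ and Hölder continuous $w_d$ are solvable. For every $m\ge1$, on a typical $C^m$ domain, all those with $\overline{\Omega_0}\subset\Omega$ are solvable.*

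**Remark 2:** Part (i) covers an interval $U$, an arbitrary continuous convex $h$ and an arbitrary continuous $g$. Thus, for this class of problems on a typical $C^1$ domain, the two cases of Eppler and Unger (1997) merge: neither an affine dependence on $u$ nor a vanishing control cost is needed. Finite control sets are also covered, provided that $h$ has a single minimizer.

On fractal boundaries the control may also multiply the state.

**THEOREM 6.2** *Let (A1)–(A6) hold with $d>n-1$. Suppose that zero is not critical and that*

$$\frac{\partial}{\partial w}\big[b_1(w)\,b(w,v)\big]\ne0\quad\text{whenever }b_1(w)\ne0\text{ and }v\in\operatorname{int}I. \tag{22}$$

*Then problem (1)–(3) is solvable.*

**Proof:** The functions $\bar w$ and $p$ have sources in $L_2(\Omega)$. Their fluxes $b(\bar w,\bar v)$ and $b_w(\bar w,\bar v)p$ lie in $L_2(\Gamma)$. Theorem 5.1 with $\Theta(w,p)=p\,b_1(w)$ gives

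$$p\,\big[b_1'(\bar w)\,b(\bar w,\bar v)+b_1(\bar w)\,b_w(\bar w,\bar v)\big]=0\quad\text{a.e. on }\{\lambda=c\}.$$

If $c$ is critical, then $c\ne0$, so $p\ne0$ and $b_1(\bar w)\ne0$ on this set. By (22), $\bar v\notin\operatorname{int}I$ almost everywhere on it. Lemma 3.2 now gives $\sigma(\Sigma)=0$, and the problem is solvable. □

**Remark 3:** Condition (22) holds if $b_1\equiv1$ and $b_2'<0$. It also holds for Newton's cooling law $\partial_{\nu_A}w=g(u)(w_e-w)$ with $g\ge0$ and constant $w_e$. For example, take the von Koch snowflake, $U=\{0,1\}$, $g(u)=u$ and $h(u)=\kappa u$ with $\kappa>0$. Then an optimal measurable cooling region exists for every target $w_d\in L_2(\Omega)$.

## 7. Nonexistence of optimal solutions

We now show that the exponents in Corollary 6.1 (i) and (ii) are sharp, and that the structural assumptions cannot simply be dropped.

**THEOREM 7.1** *Let $b(w,v)=v-\beta w$ with a constant $\beta\ge0$, and let $G$ be given by (4) with $\Omega_0=\Omega$. Suppose that $c$ is critical.*

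*(i) If $\beta c=0$, then on every domain satisfying (A1) there is $w_d\in L_2(\Omega)$ for which (1)–(3) has no solution.*

*(ii) If $\Gamma$ is of class $C^{1,\alpha}$ with $1-1/s<\alpha<1$ and $2\le s<\infty$, there is such a target in $L_s(\Omega)$.*

*(iii) If $\Gamma$, $f$ and the coefficients are smooth, such targets fill a nonempty open subset of $C^\infty(\overline\Omega)$.*

**Proof:** Choose $v_0<v_1$ in $M_c$ with $(v_0,v_1)\cap M_c=\emptyset$. Suppose that we have $p\in H^1(\Omega)$ with

$$Ap\in L_2(\Omega),\qquad p=c\ \text{ and }\ \partial_{\nu_A}p=-\beta c\ \text{ on }\Gamma. \tag{23}$$

Let $\bar v\in\mathcal V$ take values in $(v_0,v_1)$, and put $\bar w=S(\bar v)$ and $w_d=\bar w-Ap$. For a control $u$ with state $w$, Green's formula gives $\int_\Omega(w-\bar w)Ap=c\int_\Gamma(g(u)-\bar v)\,d\sigma$. Hence, with a constant $\Phi_0$,

$$\Phi(u)=\Phi_0+\tfrac12\|w-\bar w\|^2_{L_2(\Omega)}+\int_\Gamma\big[h(u)+cg(u)-\mu(c)\big]d\sigma.$$

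The last two terms are nonnegative. The function $\bar v$ is a weak\* limit of functions with values in $\{v_0,v_1\}\subset M_c$, so Lemma 3.1 gives $\inf\Phi=\Phi_0$. A minimizer would satisfy $w=\bar w$, hence $g(u)=\bar v$, and also $g(u)\in M_c$ almost everywhere. This is impossible. It remains to find $p$.

(i) Take $p\equiv c$.

(ii) The values $c$ and the gradients $-\beta c\,\nu/(\nu\cdot\mathsf a\nu)$ form a Whitney jet of class $C^{1,\alpha}$ on $\Gamma$. Its Whitney extension $p$ satisfies $|D^2p|\le C\operatorname{dist}(\cdot,\Gamma)^{\alpha-1}$, see Stein (1970), Chapter VI. Since $(1-\alpha)s<1$, we get $p\in W^2_s(\Omega)$. So (23) holds and $w_d\in L_s(\Omega)$.

(iii) For $w_d\in C^\infty(\overline\Omega)$, solve $A^2p=f-Aw_d$ with the two boundary conditions in (23). This is a coercive Dirichlet problem of order four. Its solution is smooth and depends continuously on $w_d$. The function $\bar w=w_d+Ap$ solves $A\bar w=f$, and we put $\bar v=\partial_{\nu_A}\bar w+\beta\bar w$.

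There is one target for which $\bar v\equiv(v_0+v_1)/2$. It is obtained by starting from this $\bar v$ and any smooth $p$ satisfying (23). For all nearby targets, $\bar v$ still takes values in $(v_0,v_1)$. □

**Remark 4:** For $\beta>0$ we now have two exact criteria. On a $C^{1,\alpha}$ domain with $\alpha>1/2$, the problem of Theorem 7.1 is solvable for all $w_d\in L_2(\Omega)$ if and only if no number is critical. If $\Gamma$ is $\frac12$-rough, or if $d>n-1$, it is solvable for all $w_d\in L_2(\Omega)$ if and only if zero is not critical.

The last theorem shows that no $C^1$ boundary is rough enough for Theorem 6.2. Related examples on $C^2$ domains appear in Mazari and Privat (2021).

**THEOREM 7.2** *Let $\Omega$ be a bounded $C^1$ domain, and let*

$$A=-\Delta+1,\quad f=1,\quad U=[0,1],\quad\partial_\nu w=-Du^2w,\quad G(w)=\int_\Omega w,\quad h(u)=Du/4$$

*with a constant $D>0$. Then zero is not critical and (22) holds, but for all large $D$ problem (1)–(3) has no solution.*

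**Proof:** Here $b_1(w)=-w$, $b_2=0$ and $g(u)=Du^2$, which gives the first two claims. Moreover $\hat h(v)=v/4$, and $h(u)=\hat h(g(u))$ only for $u\in\{0,1\}$. Functions with values in $\{0,D\}$ are weakly\* dense in $\mathcal V$, so $\inf\Phi=\min\hat\Phi$.

Suppose that $u$ is optimal, with state $w\ge0$. Then $u$ is the characteristic function of a set $E$, and $v=Du$ minimizes $\hat\Phi$. The adjoint state is $p=w$, so $\lambda=-w^2$. By Lemma 3.2, $w\ge1/2$ on $E$ and $w\le1/2$ on $\Gamma\setminus E$.

Thus $w$ is the unique solution of $Aw=1$ with $-\partial_\nu w\in\vartheta(w)$. Here $\vartheta$ is the monotone graph with $\vartheta(t)=0$ for $t<1/2$, $\vartheta(1/2)=[0,D/2]$, and $\vartheta(t)=Dt$ for $t>1/2$.

Let $z$ solve $Az=1$ with $z=1/2$ on $\Gamma$. On a Lipschitz domain $\partial_\nu z\in L_2(\Gamma)$, see Nečas (1967), Chapter 5. Replace $\vartheta$ by $\vartheta_\varepsilon(t)=Dt\min\{1,(t-1/2)^+/\varepsilon\}$, and call the corresponding solution $w_\varepsilon$. Testing the equation for $w_\varepsilon-z$ with $\vartheta_\varepsilon(w_\varepsilon-z+1/2)$ gives

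$$\|\vartheta_\varepsilon(w_\varepsilon)\|_{L_2(\Gamma)}\le\|\partial_\nu z\|_{L_2(\Gamma)}.$$

As $\varepsilon\to0$, a subsequence of $w_\varepsilon$ converges in $H^1(\Omega)$ to a solution of the inclusion, that is, to $w$. Hence $\|vw\|_{L_2(\Gamma)}\le C$ with $C$ independent of $D$. Since $vw\ge D/2$ on $E$, it follows that $\sigma(E)\le4C^2/D^2$.

If optimal controls existed for a sequence $D\to\infty$, the fluxes $-vw$ would therefore tend to zero weakly in $L_2(\Gamma)$. The states would tend to the constant $1$ in $L_2(\Gamma)$. This contradicts $w\le1/2$ on $\Gamma\setminus E$. □

## 8. Concluding remarks

The mechanism described here belongs to boundary control. For distributed controls, an adjoint state can be constant on an interior ball, whatever the shape of the boundary. On a smooth domain, nonexistence can persist under all small smooth perturbations of the target, by Theorem 7.1 (iii). If $\beta>0$ and zero is not critical, Corollary 6.1 (iii) shows that arbitrarily $C^2$-small perturbations of the boundary remove it for all smooth targets at once.

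Several questions remain open. The exponent $1-1/s$ is sharp, but Definition 4.1 is only a sufficient condition, and we have no geometric characterization of all $C^1$ boundaries for which the conclusion of Theorem 4.1 holds. We have not treated observation on the boundary, nonlocal control costs, or nonlinearities outside the form (2). In the last case the relaxed control is no longer a scalar function, and the critical numbers have to be replaced by curves in the $(w,p)$-plane that may be less regular than Theorem 5.1 requires.
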